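Claude

*Autonomous unpublished manuscript*

UDC 519.6

# THE CRITICAL RESIDUAL OF THE TWO-STEP GAUSS-NEWTON METHOD: A TRANSITION AT $m=2n$ AND THE SHARP ASYMPTOTIC CONSTANT

**Резюме.** Досліджено, наскільки можна послабити умову малості нев'язки для двокрокового методу Гаусса-Ньютона, якщо вимагати локальної збіжності лише для заданої частки напрямків нев'язки. Для задач з $m$ рівняннями, $n<m$ невідомими, матрицею Якобі повного рангу та ліпшицевими першою і другою похідними критична нормована нев'язка дорівнює 1 тоді й лише тоді, коли $m\le 2n$. При $n\to\infty$, $m/n\to\infty$ вона асимптотично дорівнює $\sqrt{m/(2n)}$.

**Abstract.** We ask how far the small residual condition for the two-step Gauss-Newton method can be relaxed if local convergence is required only for a prescribed fraction of the residual directions. The problems have $m$ equations, $n<m$ unknowns, a full rank Jacobian, and Lipschitz first and second derivatives. The critical normalized residual equals 1 if and only if $m\le 2n$. It is asymptotic to $\sqrt{m/(2n)}$ when $n\to\infty$ and $m/n\to\infty$. Without the hypothesis on the second derivative, it equals 1 for all $m>n$. The main tool is an eigenvalue inequality, which also shows that the Gaussian orthogonal ensemble asymptotically maximizes the expected largest eigenvalue among centered Gaussian symmetric matrices with a given weak variance.

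*Key words.* Nonlinear least squares, two-step Gauss-Newton method, nonzero residual, sharp threshold, random matrices.

## 1. Introduction

This paper concerns the overdetermined problem

$$\min f(x):=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m>n. \tag{1}$$

Writing $A^\dagger=(A^TA)^{-1}A^T$, the Gauss-Newton method takes the form

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k). \tag{2}$$

Its two-step modification [4], studied for square systems in [19], uses each factorization twice:

$$\begin{cases}x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\\ y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}),\end{cases}\qquad z_k=\frac{x_k+y_k}{2}. \tag{3}$$

Iakymchuk, Shakhno and Yarmola [11] proved local convergence of (3) to a solution $x_*$ when $F'$ and $F''$ have Lipschitz constants $L$ and $N$. Put

$$\alpha=\|F(x_*)\|,\qquad \beta=\|F'(x_*)^\dagger\|,\qquad h=\alpha\beta^2L .$$

Their convergence radius is positive only if $\sqrt2\,h<1$. Conditions of the same type are used for the method (2) in [6, 9], and the classical argument [8] needs $h<1$.

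All these conditions guard against the worst direction of $F(x_*)$. In regression with a fixed number of parameters and a growing sample, the method (2) is known to perform much better than they predict [12, 15]. Those results are asymptotic statements about a given model, and they do not identify the admissible values of $h$.

Our aim is to find these values. We fix $x_*$, $F'$ and $\alpha$, and let the direction of $F(x_*)$ be uniformly distributed among the directions for which $x_*$ is stationary. Let $h_p(m,n)$ be the level of $h$ up to which local convergence of (3) is guaranteed with probability $p\in(0,1)$. We prove that $h_p(m,n)=1$ exactly when $m\le2n$. For $n\to\infty$ and $c=(m-n)/n\ge1$ we prove that

$$(1-o(1))\,\frac{c}{\sqrt{2c-1}}\ \le\ h_p(m,n)\ \le\ (1+o(1))\min\Big\{\sqrt c,\ 1+\sqrt{c/2}\Big\}. \tag{4}$$

The two main terms coincide at $c=1$, differ by less than 1 for every $c$, and are both asymptotic to $\sqrt{m/(2n)}$ as $c\to\infty$.

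The order of magnitude $\sqrt{m/n}$ follows from standard Gaussian comparison. That argument gives only $\sqrt c/2$, which has the wrong constant and says nothing for $m\le5n$. General bounds for Gaussian matrices [1, 3] involve further variance parameters, and $L$ does not make the corresponding terms negligible. We obtain the left side of (4) from a new inequality, Theorem 1. Its proof borrows Gibbs averaging and integration by parts from spin glass theory [13, 16]. A related smoothing is used in [1].

## 2. Preliminaries

Vector norms are Euclidean and operator norms are the induced ones. Let $B(x_*,r)$ be the closed ball of radius $r$ about $x_*$, and put

$$d=m-n,\qquad \rho(x)=\|x-x_*\|,\qquad r_k=\max\{\rho(x_k),\rho(y_k)\}.$$

**Definition 1.** A *model* is a twice differentiable map $\Phi:B(x_*,r)\to\mathbb R^m$ such that $\Phi(x_*)=0$, $\Phi'(x_*)$ has rank $n$, and on this ball

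$$\|\Phi'(x)-\Phi'(y)\|\le L\|x-y\|, \tag{5}$$

$$\|\Phi''(x)-\Phi''(y)\|\le N\|x-y\|, \tag{6}$$

where $L>0$ and $N\ge0$. For $\alpha>0$ and a unit vector $\xi\in\ker\Phi'(x_*)^T\cong\mathbb R^d$, we consider (1) with

$$F(x)=\Phi(x)+\alpha\xi. \tag{7}$$

Every problem with a stationary point $x_*$ and a nonzero residual has the form (7), and the numbers $\alpha,\beta,L,N$ do not depend on $\xi$. Unless stated otherwise, probabilities refer to the uniform distribution of $\xi$ on the sphere $S^{d-1}$.

The conditions with non-decreasing averages $L(u)$, $N(u)$ used in [11] are covered as well. Dividing a segment into short pieces shows that they imply (5) and (6) with the constants $L(0+)$ and $N(0+)$.

**Definition 2.** The point $x_*$ is *attracting* if there is $q<1$ such that, for all $x_0,y_0$ near $x_*$, the iterates (3) are defined and $r_{k+1}\le qr_k$. It is *unstable* if there are initial pairs arbitrarily close to $(x_*,x_*)$ whose iterates leave a fixed ball about $x_*$.

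**Definition 3.** The *critical residual* $h_p(m,n)$ is the supremum of the numbers $h$ such that, for every model and every $\alpha$ with $\alpha\beta^2L\le h$, the point $x_*$ is attracting with probability at least $p$.

For a symmetric bilinear map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^d$, polarization gives $\|Q\|=\max_{\|v\|=1}\|Q(v,v)\|$. For unit vectors $v,v'$ we have

$$\|Q(v,v)-Q(v',v')\|=\|Q(v-v',v+v')\|\le2\|Q\|\,\|v-v'\|. \tag{8}$$

We denote by $Q_\xi$ the symmetric matrix defined by $v^TQ_\xi v=\xi^TQ(v,v)$.

**Lemma 1** (Sudakov–Fernique, [18])**.** *If centered continuous Gaussian processes on a compact set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X_t\le\mathbb E\max Y_t$.*

**Lemma 2** ([14, Ch. 5])**.** *If $M$ is $L$-Lipschitz on $S^{d-1}$, $d\ge3$, then $\mathbb P(M>\mathbb EM+Lu)\le e^{-(d-1)u^2/2}$ for $u>0$.*

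A GOE matrix is a symmetric $n\times n$ matrix $G$ whose entries on and above the diagonal are independent centered Gaussians, with variance 1 on the diagonal and $1/2$ above it. Thus $\mathbb E(v^TGv)(w^TGw)=(v^Tw)^2$.

**Lemma 3** ([7, 17])**.** *For a GOE matrix, $\mathbb E\lambda_{\max}(G)\le\sqrt{2n}$, and $n^{2/3}\big(\lambda_{\max}(G)/\sqrt{2n}-1\big)$ is bounded in probability as $n\to\infty$.*

**Lemma 4** ([10, Sec. 5.1])**.** *A fixed point of a $C^2$ map of a Euclidean space is Lyapunov unstable if the Jacobian at this point has an eigenvalue of modulus greater than 1.*

We need one more lemma, which we prove.

**Lemma 5.** *Let $H$ be a singular positive semidefinite $n\times n$ matrix. Under the probability density on $S^{n-1}$ proportional to $\exp(-v^THv)$, the mean of $v^THv$ is at most $(n+\sqrt n)/2$.*

*Proof.* The case $n=1$ is trivial. Let $n\ge2$ and $\nu=(n-1)/2$, and choose coordinates with $He_1=0$. Write $v=(\pm\sqrt{1-y},\sqrt y\,w)$ with $w\in S^{n-2}$. Then $v^THv=ay$, where $a\ge0$ depends only on $w$. Conditionally on $w$, the density of $y\in(0,1)$ is proportional to

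$$y^{\nu-1}(1-y)^{-1/2}e^{-ay}.$$

Let $\langle\cdot\rangle$ denote averages with this density, and let $\mu(a)$ and $\sigma^2(a)$ be the mean and the variance of $y$. It suffices to bound $E(a)=a\mu(a)$ for all $a\ge0$.

We have $E(0)=0$, and $E(a)\to\nu$ as $a\to\infty$ by Laplace's method. Hence either $E\le\nu$ everywhere, and we are done, or $E$ attains its maximum at some $a>0$. Since $\mu'=-\sigma^2$, at that point $a\sigma^2=\mu$. Integrating the derivative of $y^\nu(1-y)^{1/2}e^{-ay}$ over $(0,1)$ gives

$$\nu(1-\mu)-\mu/2-a\big(\mu(1-\mu)-\sigma^2\big)=0 .$$

Therefore, at the maximum,

$$2E-(n-1)=\frac{\mu}{1-\mu}. \tag{9}$$

As $\mu\le\mu(0)=(n-1)/n$, we get $2E\le2(n-1)$. This proves the lemma for $n\le4$.

Let $n\ge5$. The variable $u=1-y$ has density proportional to $u^{-1/2}e^{-W(u)}$, where $W(u)=-(\nu-1)\ln(1-u)-au$ has an increasing derivative. Integrating the derivatives of $u^{1/2}e^{-W}$ and $u^{3/2}e^{-W}$, we find

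$$\langle uW'\rangle=\tfrac12,\qquad \langle u^2W'\rangle=\tfrac32\langle u\rangle .$$

Chebyshev's inequality for the increasing functions $u$ and $W'$, with the additional weight $u$, reads $\langle u^2\rangle\langle uW'\rangle\le\langle u\rangle\langle u^2W'\rangle$. Thus $\langle u^2\rangle\le3\langle u\rangle^2$, that is, $\sigma^2\le2(1-\mu)^2$.

At the maximum $\sigma^2=\mu^2/E$, so (9) yields $2E-(n-1)\le\sqrt{2E}$. It follows that $\sqrt{2E}\le\frac12+\sqrt{n-3/4}$, and then $2E\le n-1+\sqrt{2E}<n+\sqrt n$. □

## 3. Local Convergence for Most Residual Directions

In Theorems 1 and 2 we assume that $d-1>n+\sqrt n$ and use the quantities

$$s=\frac{n+\sqrt n}{d-1}<1,\qquad \tau=\sqrt{s(2-s)}<1. \tag{10}$$

Note that $\tau^2\ge s\ge n/(d-1)$.

**Theorem 1.** *Let $d-1>n+\sqrt n$. Every symmetric bilinear map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^d$ with $\|Q\|\le1$ satisfies*

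$$\mathbb E\,\lambda_{\max}(Q_\xi)\le\tau .$$

*Proof.* Put $\mu_0=\sqrt{s/(2-s)}\in(0,1)$ and $b=(d-1)\mu_0/(1-\mu_0^2)$. For $\xi\in\mathbb R^d$ define

$$\Psi(\xi)=\frac1b\ln\int_{S^{n-1}}\exp\big(b\,\xi^TQ(v,v)\big)\,dv .$$

Let $\langle\cdot\rangle_\xi$ be the average over $v$ with density proportional to the integrand. Then $\nabla\Psi(\xi)=\langle Q(v,v)\rangle_\xi$, and $\nabla^2\Psi(\xi)$ is $b$ times the covariance matrix of $Q(v,v)$.

For a unit vector $\xi$ put $P=I-\xi\xi^T$ and $\mu(\xi)=\xi^T\nabla\Psi(\xi)=\langle v^TQ_\xi v\rangle_\xi$. Since $\|Q(v,v)\|\le1$,

$$\operatorname{tr}(P\,\nabla^2\Psi\,P)\le b\,\big\langle\|PQ(v,v)\|^2\big\rangle_\xi\le b\,\big(1-\langle(v^TQ_\xi v)^2\rangle_\xi\big)\le b\,\big(1-\mu(\xi)^2\big).$$

The spherical Laplacian of $\Psi$ equals $\operatorname{tr}(P\,\nabla^2\Psi\,P)-(d-1)\mu(\xi)$, and its integral over $S^{d-1}$ is zero. By Jensen's inequality, $\bar\mu=\mathbb E\mu(\xi)$ therefore satisfies

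$$(d-1)\bar\mu\le b\,(1-\bar\mu^2).$$

The number $\mu_0$ satisfies this relation with equality, and every larger number violates it. Hence $\bar\mu\le\mu_0$.

Lemma 5 with $H=b\,(\lambda_{\max}(Q_\xi)I-Q_\xi)$ gives $\lambda_{\max}(Q_\xi)\le\mu(\xi)+(n+\sqrt n)/(2b)$. Consequently,

$$\mathbb E\lambda_{\max}(Q_\xi)\le\mu_0+\frac{s(1-\mu_0^2)}{2\mu_0}=\frac{(2-s)\mu_0}{2}+\frac{s}{2\mu_0}=\tau .\qquad\square$$

**Corollary 1.** *Let $X$ be a centered Gaussian symmetric $n\times n$ matrix whose weak variance $\max_{\|v\|=1}\operatorname{Var}(v^TXv)$ is at most 1. Then $\mathbb E\lambda_{\max}(X)\le\sqrt{2(n+\sqrt n)}$.*

*Proof.* Write $X=Q_g$, where $\|Q\|\le1$ and $g$ is standard Gaussian in $\mathbb R^d$. By appending zero components to $Q$, we may take $d$ arbitrarily large. The length and the direction of $g$ are independent, so $\mathbb E\lambda_{\max}(X)\le\sqrt d\,\tau$. Let $d\to\infty$. □

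A GOE matrix has weak variance 1, and its largest eigenvalue is asymptotic to $\sqrt{2n}$. Thus the constant in Corollary 1 is the best possible.

The next lemma adapts the estimates of [8, 11] so that the direction of the residual is retained.

**Lemma 6.** *Let $F$ be given by (7), let $t=\beta Lr<2/5$, and suppose that*

$$\alpha\beta^2\|\Phi'(x)^T\xi\|\le\kappa\rho(x)\ \text{ on }B(x_*,r),\qquad \kappa<(1-t)(1-5t/2). \tag{11}$$

*Then, for all $x_0,y_0\in B(x_*,r)$, the iterates (3) are defined and*

$$r_{k+1}\le qr_k,\qquad q=\frac{3t}{2(1-t)}+\frac{\kappa}{(1-t)^2}<1. \tag{12}$$

*Moreover, $x_*$ is the only stationary point and the only minimizer of $f$ in this ball.*

*Proof.* The inequality $q<1$ is equivalent to the second condition in (11). Assume that $r_k\le r$ and put $J=F'(z_k)$. By (5), the least singular value of $J$ is at least $(1-t)/\beta$. For any $x$ with $\rho(x)\le r_k$,

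$$x-J^\dagger F(x)-x_*=J^\dagger\big[J(x-x_*)-\Phi(x)\big]-\alpha(J^TJ)^{-1}J^T\xi .$$

The bracket has norm at most $L\rho(x)\big(\rho(z_k)+\rho(x)/2\big)\le\frac32Lr_k^2$. The last term has norm at most $\kappa r_k/(1-t)^2$. So the left side has norm at most $qr_k$. Taking $x=x_k$ and then $x=x_{k+1}$ proves (12).

Any stationary point in the ball, taken as $x_0=y_0$, generates a constant sequence and hence equals $x_*$. Finally, $\|\Phi(x)\|\ge(1-t/2)\rho(x)/\beta$ and $2\alpha|\xi^T\Phi(x)|\le\kappa\rho(x)^2/\beta^2$. Since $\kappa<1-t$, for $x\ne x_*$ we obtain

$$2f(x)-\alpha^2\ge\big((1-t/2)^2-\kappa\big)\rho(x)^2/\beta^2>0.\qquad\square$$

**Theorem 2.** *Let $\Phi$ be a model on $B(x_*,r)$, let $d-1>n+\sqrt n$, and let $\varepsilon>0$. Suppose that $t=\beta Lr<2/5$ and*

$$\kappa:=\tau\alpha\beta^2\big((1+\varepsilon)L+5Nr\big)<(1-t)(1-5t/2). \tag{13}$$

*Then all conclusions of Lemma 6 hold with probability at least $1-2e^{-n\varepsilon^2/2}$.*

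*Proof.* Put $C_x=\Phi''(x)-\Phi''(x_*)$ and

$$M(\xi)=\max\xi^T\Phi''(x)(v,v),\qquad R(\xi)=\max\xi^TC_x(v,v),$$

where the maxima are over $x\in B(x_*,r)$ and $v\in S^{n-1}$. We apply Theorem 1 to the projection of $\Phi''(x_*)/L$ onto $\ker\Phi'(x_*)^T$ and get $\mathbb EM\le\tau L+\mathbb ER$.

By (6) and (8),

$$\|C_x(v,v)-C_{x'}(v',v')\|^2\le2N^2\|x-x'\|^2+8N^2r^2\|v-v'\|^2 .$$

Let $g\in\mathbb R^d$ and $g_1,g_2\in\mathbb R^n$ be independent standard Gaussian vectors. Lemma 1 with the comparison process $\sqrt2N\,g_1^T(x-x_*)+2\sqrt2Nr\,g_2^Tv$ gives $\mathbb ER(g)\le3\sqrt2\,Nr\sqrt n$. Since $\mathbb E\|g\|\ge\sqrt{d-1}$,

$$\mathbb ER(\xi)\le3\sqrt2\,Nr\sqrt{n/(d-1)}\le5\tau Nr .$$

The function $M$ is $L$-Lipschitz. By Lemma 2 with $u=\varepsilon\tau$, both $M(\xi)$ and $M(-\xi)$ are at most $\kappa/(\alpha\beta^2)$ with probability at least $1-2e^{-n\varepsilon^2/2}$. On this event the Hessian of $\xi^T\Phi(x)$ has norm at most $\kappa/(\alpha\beta^2)$ throughout the ball. The gradient of this function vanishes at $x_*$, so (11) holds. □

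## 4. Limiting Examples

For a symmetric bilinear map $Q$ with $\|Q\|\le1$, consider the *quadratic model*

$$\Phi(x)=\big(x,\ \tfrac12Q(x,x)\big)\in\mathbb R^n\times\mathbb R^d. \tag{14}$$

Here $x_*=0$, $\beta=L=1$ and $N=0$, so that $h=\alpha$.

**Lemma 7.** *For the model (14), $x_*$ is unstable if $\|\alpha Q_\xi\|>1$. It is the unique global minimizer of $f$ if $\lambda_{\min}(\alpha Q_\xi)>-1$.*

*Proof.* We have $F'(z)^\dagger F(x)=x+\alpha Q_\xi z+O(\|x\|^2+\|z\|^2)$. Hence both $x_{k+1}$ and $y_{k+1}$ equal $-\alpha Q_\xi z_k+O(r_k^2)$. If $\alpha Q_\xi v=\lambda v$, then $(v,v)$ is an eigenvector of the linearized iteration with eigenvalue $-\lambda$, and Lemma 4 applies when $|\lambda|>1$. The second claim follows from

$$2f(x)=\alpha^2+x^T(I+\alpha Q_\xi)x+\tfrac14\|Q(x,x)\|^2.\qquad\square$$

**Theorem 3.** *Fix $\varepsilon>0$. In each of the following cases there are quadratic models with the stated properties.*

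*(a) If $d\le n$ and $\alpha>1$, then $x_*$ is unstable with probability 1. With probability $1/2$ it is also the unique global minimizer.*

*(b) If $n\to\infty$, $d\ge n$ and $\alpha\ge(1+\varepsilon)\sqrt{d/n}$, then $x_*$ is unstable with probability $1-o(1)$.*

*(c) If $n\to\infty$, $d\ge n$ and $\alpha\ge(1+\varepsilon)\big(1+\sqrt{d/(2n)}\big)$, then $x_*$ is unstable with probability $1-o(1)$. With probability $1/2-o(1)$ it is both unstable and the unique global minimizer.*

*Proof.* Let $j=\min\{n,d\}$, $w=(v_2,\dots,v_j)$ and $\xi'=(\xi_1,\dots,\xi_j)$. We use the classical quadratic map

$$U(v,v)=\big(v_1^2-\|w\|^2,\ 2v_1w,\ 0,\dots,0\big)\in\mathbb R^d ,$$

for which $\|U(v,v)\|=v_1^2+\|w\|^2$. If $j\ge2$, it doubles the angle with the first axis and so maps $S^{j-1}$ onto itself. Hence

$$\lambda_{\max}(U_\xi)=-\lambda_{\min}(U_\xi)=\|\xi'\|. \tag{15}$$

(a) Define $\alpha Q(v,v)=U(v,v)+(\alpha-1)\|v\|^2e_1$. Then $\|Q\|\le1$ and $\alpha Q_\xi=U_\xi+(\alpha-1)\xi_1I$.

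For $d\ge2$, the extreme eigenvalues of this matrix are $\pm1+(\alpha-1)\xi_1$ by (15). By Lemma 7, $x_*$ is unstable when $\xi_1\ne0$, and it is the unique global minimizer when $\xi_1>0$. For $d=1$ we have $\xi=\pm1$ and $\alpha Q_\xi=\xi\,(e_1e_1^T+(\alpha-1)I)$, with the same conclusions.

(b) Take $Q=U$. Since $(d/n)\|\xi'\|^2\to1$ in probability, the claim follows from (15) and Lemma 7.

(c) Let $G,G_2,\dots,G_d$ be independent GOE matrices. Such pencils also serve as examples in [2], and the following comparison is of the Chevet–Gordon type [7]. Put

$$K=\max_{\|v\|=1}\Big(\sum_{i=2}^d(v^TG_iv)^2\Big)^{1/2}=\max_{\|u\|=\|v\|=1}\ \sum_{i=2}^du_i\,v^TG_iv .$$

With $a=u^Tu'$ and $b=(v^Tv')^2$, the last process has mean square increment $2-2ab$. The process $g^Tu+v^TGv$, where $g$ is an independent standard Gaussian vector, has mean square increment $4-2a-2b$. The latter exceeds the former by $2(1-a)(1-b)\ge0$. Lemmas 1 and 3 give $\mathbb EK\le\sqrt d+\sqrt{2n}$. By Markov's inequality,

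$$K\le(1+\varepsilon/2)\big(\sqrt d+\sqrt{2n}\big) \tag{16}$$

holds with probability at least $\varepsilon/(2+\varepsilon)$ over the matrices.

Next put $Y_\xi=(2n)^{-1/2}\sum_{i\ge2}\xi_iG_i$. For fixed $\xi$, this matrix is distributed as $\sqrt{1-\xi_1^2}\,G/\sqrt{2n}$, and $\mathbb E\xi_1^2=1/d\le1/n$. By Lemma 3 and symmetry, the inequalities

$$|\lambda_{\max}(Y_\xi)-1|\le n^{-3/5},\qquad|\lambda_{\min}(Y_\xi)+1|\le n^{-3/5} \tag{17}$$

fail with a probability $\pi_n\to0$, taken jointly over $\xi$ and the matrices. By Markov's inequality again, for a set of matrices of probability at least $1-\sqrt{\pi_n}$, the probability over $\xi$ that (17) fails is at most $\sqrt{\pi_n}$. For large $n$ we can therefore fix matrices that have this property and satisfy (16).

Let $\theta=(\varepsilon/2)\sqrt{d/(2n)}$ and

$$\alpha Q(v,v)=\Big(\theta\|v\|^2,\ \frac{v^TG_2v}{\sqrt{2n}},\ \dots,\ \frac{v^TG_dv}{\sqrt{2n}}\Big).$$

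By (16), $\alpha\|Q\|\le\theta+K/\sqrt{2n}\le\alpha$. Moreover, $\alpha Q_\xi=\theta\xi_1I+Y_\xi$, where

$$\theta\xi_1=\frac{\varepsilon}{\sqrt{8n}}\,\sqrt d\,\xi_1 .$$

The variable $\sqrt d\,\xi_1$ is asymptotically standard normal. Hence each of the events $\theta\xi_1>n^{-3/5}$ and $\theta\xi_1<-n^{-3/5}$ has probability $1/2-o(1)$.

Suppose that (17) holds. On the first event, $\lambda_{\max}(\alpha Q_\xi)>1$ and $\lambda_{\min}(\alpha Q_\xi)>-1$. On the second, $\lambda_{\min}(\alpha Q_\xi)<-1$. Lemma 7 completes the proof. □

The probability $1/2$ reflects Bock's mirror argument [5]. If $\alpha Q_\xi$ has an eigenvalue above 1, then $x_*$ is not a minimizer for the direction $-\xi$.

We now show that Theorem 2 fails if the hypothesis on the second derivative is dropped, however large $m$ is.

**Theorem 4.** *Let $m>n$ and $\alpha>1$. There is a $C^1$ map $\Phi:\mathbb R^n\to\mathbb R^m$ with $x_*=0$, $\Phi(0)=0$ and $\beta=1$ that satisfies (5) with $L=1$ and has the following property. For every unit $\xi\in\ker\Phi'(0)^T$, the point $x_*$ is the unique global minimizer of $f$, but each neighbourhood of $(x_*,x_*)$ contains a nonempty open set of initial pairs from which (3) converges to another point.*

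*Proof.* Put $\eta=(1-1/\alpha)/4$. Let $\psi$ be the continuous function that equals $1/\alpha$ on $[1-\eta,1+\eta]$, vanishes outside $[3\eta,2-3\eta]$, and has slopes $\pm1$ in between. Let $V(u)=2\alpha\int_0^u\psi$. Then $V\le2$, and for $u\ge1-\eta$,

$$V(u)\le1/\alpha+2(u-1+\eta)=2u-1-2\eta\le u^2-2\eta .$$

On $[3\eta,1-\eta]$, the ratio $V(u)/u^2=\alpha(1-3\eta/u)^2$ is increasing. Therefore $c_0=\sup_{u>0}V(u)/u^2<1$.

Choose $0<\omega<\eta$ with $c_0+4\omega^2/(9\eta^2)<1$, and put $t_j=\omega^j$. Take a sequence $\zeta_j\in S^{d-1}$ that has every point of $S^{d-1}$ as a subsequential limit. Define

$$\Phi(x)=\big(x,\gamma(e_1^Tx)\big),\qquad \gamma(0)=0,\qquad\gamma'(u)=-\sum_{j\ge0}t_j\,\psi(u/t_j)\,\zeta_j .$$

The summands have disjoint supports. Hence $\gamma'$ is 1-Lipschitz, and $\gamma'(0)=0$.

For $u\le0$ we have $\gamma(u)=0$. For $u>0$, let $j$ be the least index with $3\eta t_j\le u$. Then

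$$2\alpha\|\gamma(u)\|\le t_j^2V(u/t_j)+2\sum_{i>j}t_i^2\le c_0u^2+4\omega^2t_j^2<u^2 .$$

Thus $2f(x)-\alpha^2\ge\|x\|^2-2\alpha\|\gamma(e_1^Tx)\|>0$ for all $x\ne0$ and all $\xi$.

Now fix $\xi$ and pass to a subsequence with $\zeta_j\to\xi$. The map $F$ is affine on the slab $|e_1^Tx-t_j|<\eta t_j$, and there

$$\frac{d}{du}f(ue_1)=u-t_j\,\xi^T\zeta_j+O(t_j^3).$$

For large $j$, this derivative has a zero $u_j$ inside the slab. The point $\hat x_j=u_je_1\ne0$ is stationary for $f$. Since $F$ is affine near $\hat x_j$, all $x_0,y_0$ close to this point give $x_k=y_k=\hat x_j$ for $k\ge1$. It remains to note that $\hat x_j\to0$. □

## 5. Application to the Critical Residual

**Theorem 5.** *Fix $p\in(0,1)$.*

*(i) $h_p(m,n)=1$ for $n<m\le2n$, and $h_p(m,n)>1$ for $m>2n$.*

*(ii) The estimates (4) hold as $n\to\infty$ for every sequence $m=m(n)\ge2n$.*

*(iii) If $n\to\infty$ and $m/n\to\infty$, then $h_p(m,n)\sim\sqrt{m/(2n)}$.*

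*Proof.* (i) For a given model, let $Q$ be the projection of $\Phi''(x_*)/L$ onto $\ker\Phi'(x_*)^T$. The first inequality in (11) holds with $\kappa=\alpha\beta^2(L\|Q_\xi\|+Nr)$. Decreasing $r$, we see that $x_*$ is attracting whenever

$$\alpha\beta^2L\,\|Q_\xi\|<1. \tag{18}$$

Hence $h_p\ge1$ in all cases. For $m\le2n$, equality follows from Theorem 3(a).

Let $d>n$ and $0<\delta<1$. If $\|Q_\xi\|\ge1-\delta^2/2$, then $\xi$ lies within distance $\delta$ of $Q(v,v)$ or $-Q(v,v)$ for some unit vector $v$. The sphere $S^{n-1}$ has a $\delta$-net with $O(\delta^{1-n})$ points. By (8), all such $\xi$ are covered by $O(\delta^{1-n})$ balls of radius $3\delta$, each of probability $O(\delta^{d-1})$. The constants depend only on $n$ and $d$.

Choose $\delta$ so small that the total probability $O(\delta^{d-n})$ is below $1-p$. Then (18) gives $h_p\ge(1-\delta^2/2)^{-1}>1$.

(ii) The upper estimate follows from parts (b) and (c) of Theorem 3, because $\varepsilon$ is arbitrary and an unstable point is not attracting.

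For the lower estimate, suppose first that $d-1>n+\sqrt n$, and put $\varepsilon_n=\big(\frac2n\ln\frac{2}{1-p}\big)^{1/2}$. If $(1+\varepsilon_n)\tau\alpha\beta^2L<1$, then (13) holds for small $r$. Theorem 2 gives

$$h_p(m,n)\ge\frac{1}{(1+\varepsilon_n)\,\tau}. \tag{19}$$

Here $s=(1+o(1))/c$ uniformly in $c\ge1$, so that $\tau=(1+o(1))\sqrt{2c-1}/c$. If instead $d-1\le n+\sqrt n$, then $c=1+o(1)$ and the bound $h_p\ge1$ suffices.

(iii) Both sides of (4) are asymptotic to $\sqrt{c/2}$ as $c\to\infty$. □

Table 1 lists the main terms of (4), rounded outwards. The bound (19) is also informative for finite sizes. For example, it gives $h_{0.99}(10^4,100)>5$, whereas the condition of [11], which covers every direction, requires $h<0.708$.

Tabl. 1. Bounds for the critical residual as $n\to\infty$

| $m/n$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Lower bound | 1 | 1.15 | 1.51 | 2.18 | 7.05 | 22.35 |
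| Upper bound | 1 | 1.42 | 2 | 3 | 8.04 | 23.35 |

## 6. Conclusions

Under the smoothness hypotheses of [11], the residual condition for the method (3) can be relaxed beyond $\alpha\beta^2L<1$ for most residual directions precisely when $m>2n$. When $n$ and $m/n$ both tend to infinity, the critical level is $(1+o(1))\sqrt{m/(2n)}$. Just above it there are quadratic problems whose unique solution is unstable for about half of all directions. If only the first derivative is Lipschitz, no gain over the level 1 is possible for any $m$.

Two questions remain open. For a fixed ratio $m/n>2$ we have located the limiting critical residual only to within an additive constant less than 1. Also, our probabilities refer to residual directions at a fixed stationary point. When noise is added to exact data the solution moves as well, and we have not determined the sharp constant in that setting.
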